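\documentclass[aps,pre,reprint,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\cump}{\operatorname{cum}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}

\begin{document}
\title{A size-bias proof of the cumulant obstruction for stationary positive
Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a positive linear Hawkes process, events arrive in independent families.
Hern\'andez Ru\'iz proved that, for a stationary subcritical process with
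finitely many event types, the long-time cumulant rates of a count formed by
selecting types are the moments of the selected family sizes, weighted by the
immigrant rates. They are therefore nondecreasing with their order. We give a
shorter proof by observing the process from a typical event. The $j$th
cumulant of the count in a window equals the mean count times the $(j-1)$st
moment of the number of members of that event's family in the window. This
number is at least one, which gives the ordering. It increases to the family
size as the window grows, which gives the rates. The argument uses one
elementary Poisson identity, a change of variable and monotone convergence.
We also give a short proof of the known fact that subcriticality makes all
the required moments finite.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

Two records of events can have the same mean rate and different
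fluctuations. The cumulants of their counts measure this difference, and an
inequality between cumulants can exclude a whole class of models at once.
Hern\'andez Ru\'iz \cite{HernandezRuiz2026} obtained such an inequality for
stationary subcritical positive Hawkes processes with finitely many types.
Let $N_A(0,t]$ be the number of events in $(0,t]$ with type in a set $A$. His
main theorem identifies the rates
\[
 c_j^A=\lim_{t\to\infty}t^{-1}\cump_j\{N_A(0,t]\}
\]
in terms of family sizes and concludes that $c_{j+1}^A\geq c_j^A$. The first
Sonine approximation for the collision count of a particle in a dilute gas
\cite{Visco2008} has a third rate smaller than the second. It therefore
cannot be reproduced by such a process.

The proof in Ref.~\cite{HernandezRuiz2026} locates each family by the time of
its first ancestor. It differentiates the characteristic function of the
count and expands the result over tuples of events, in order to control the
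families that are cut by the ends of the window. We locate a family by an
event that is being counted. Seen from this event, the window is placed
uniformly at random around it. If $X_t$ is the number of selected members of
its family in the window, and $r$ is the mean rate of selected events, then
\begin{equation}\label{eq:key}
 \cump_j\{N_A(0,t]\}=rt\,\bE X_t^{\,j-1}.
\end{equation}
The event counts itself, so $X_t\geq1$. A growing window eventually contains
its whole family. These two observations give the two parts of the theorem,
and the ends of the window require no estimate.

The ingredients are classical. The process is due to Hawkes
\cite{Hawkes1971} and its cluster construction to Hawkes and Oakes
\cite{HawkesOakes1974}. The Poisson identity that we use is a special case of
Mecke's equation \cite{Mecke1967,LastPenrose2017}. It expresses the fact that
size biasing a nonnegative infinitely divisible variable adds an independent
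term, which goes back to Steutel \cite{Steutel1973}; see
Ref.~\cite{Arratia2019}. The description of a cluster process from a typical
event belongs to Palm theory \cite{Oakes1975,DaleyVereJones2008}. For Hawkes
processes, the closest use of this change of viewpoint is the mass transport
argument by which Leblanc \cite{Leblanc2025a} bounds exponential moments. Our
contribution is to use these ideas to reduce the theorem of
Ref.~\cite{HernandezRuiz2026} to one computation.

Section~\ref{sec:model} describes the process and the two identities needed.
Section~\ref{sec:obstruction} proves the theorem, verifies its moment
assumption and compares the argument with earlier ones.
Section~\ref{sec:benchmark} applies Eq.~\eqref{eq:key} to finite observation
windows, and Sec.~\ref{sec:conclusion} concludes.

\section{Subset counts and the cluster process}\label{sec:model}

\subsection{Clusters and selected events}

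We work in the setting of Ref.~\cite{HernandezRuiz2026}, where the stationary
positive Hawkes process with types $1,\ldots,m$ is given by its cluster
construction. Immigrants of type $f$ arrive on $\bR$ as a Poisson process of
rate $\mu_f$. An event of type $f$ at time $s$ has children of type $e$ at
the points of a Poisson process of intensity $h_{ef}(\cdot-s)$, where
$h_{ef}\geq0$ is integrable and vanishes on $(-\infty,0)$. All these
processes are independent. Put $K_{ef}=\int h_{ef}$. The process is
subcritical if the spectral radius satisfies $\rho(K)<1$. An immigrant and
all its descendants form a cluster, or family.

Fix a nonempty set $A\subset\{1,\ldots,m\}$, and call an event selected if its
type lies in $A$. Let $C^{(f)}$ be the collection of times of the selected
events in a cluster whose immigrant has type $f$ and arrives at time zero.
Times are counted with multiplicity. The size $S_A^{(f)}=|C^{(f)}|$ is almost
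surely finite in the subcritical case. We combine the immigrant types in the
finite measure
\[
 Q(\dd C)=\sum_{f=1}^m\mu_f\,\bP\{C^{(f)}\in\dd C\}.
\]
The immigrant times $u$, marked by their independent collections $C$, form a
Poisson process $\Pi$ with intensity $\dd u\,Q(\dd C)$. The subset count is
\begin{equation}\label{eq:count}
\begin{split}
 N_A(0,t]&=\sum_{(u,C)\in\Pi}Y(u,C),\\
 Y(u,C)&=\sum_{x\in C}\bfone_{\{0<u+x\leq t\}}.
\end{split}
\end{equation}

\subsection{Two elementary identities}

The cumulants of a variable $Z$ are determined successively from its moments,
as far as these are finite, by
\begin{equation}\label{eq:recursion}
 \bE Z^j=\sum_{i=1}^j\binom{j-1}{i-1}\cump_i\{Z\}\,\bE Z^{j-i}.
\end{equation}
This is the definition of cumulants in recursive form \cite{Smith1995}: it
equates coefficients in $M'=(\log M)'M$, where $M$ is the formal moment
series. Zeroth powers are always equal to one.

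The second identity is a case of Mecke's equation. We include its proof to
make the argument self-contained.

\begin{lemma}[Size biasing a Poisson sum]\label{lem:mecke}
Let $\Pi$ be a Poisson process with intensity $\Lambda$, let $Y$ be a
$\Lambda$-integrable function with values in $\{0,1,2,\ldots\}$, and put
$Z=\sum_{z\in\Pi}Y(z)$. For every function $g\geq0$,
\[
 \bE[Zg(Z)]=\int Y(z)\,\bE g\{Z+Y(z)\}\,\Lambda(\dd z).
\]
\end{lemma}

\begin{proof}
The numbers $P_k$ of points with $Y=k\geq1$ are independent Poisson variables
with means $\nu_k=\Lambda\{Y=k\}$, and $Z=\sum_kkP_k$. Since
$\ell\,\bP\{P_k=\ell\}=\nu_k\bP\{P_k=\ell-1\}$, we have
$\bE[P_kg(Z)]=\nu_k\bE g(Z+k)$. Multiply by $k$ and sum.
\end{proof}

\section{The cumulant obstruction seen from a typical event}
\label{sec:obstruction}

\subsection{Cumulants of subset counts}

The following statement contains Theorem~1 of Ref.~\cite{HernandezRuiz2026}.
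It also records that the convergence is monotone and that the ordering holds
in every window.

\begin{theorem}[Cumulant rates and their ordering]\label{thm:main}
Consider a stationary positive Hawkes process with finitely many types and
$\rho(K)<1$. Let $n\geq1$, and suppose that
$\bE[(S_A^{(f)})^{n+1}]<\infty$ for all $f$. Then, for $1\leq j\leq n+1$,
\begin{equation}\label{eq:rate}
 \frac1t\cump_j\{N_A(0,t]\}\ \uparrow\
 c_j^A=\sum_{f=1}^m\mu_f\bE[(S_A^{(f)})^j]
\end{equation}
as $t\uparrow\infty$. For every $t>0$,
\begin{equation}\label{eq:order}
 \cump_{n+1}\{N_A(0,t]\}\geq\cump_n\{N_A(0,t]\}.
\end{equation}
Hence $c_{n+1}^A\geq c_n^A$, and the case $n=2$ gives $c_3^A\geq c_2^A$.
\end{theorem}

\begin{proof}
Put $r=\int|C|\,Q(\dd C)$. If $r=0$, there are almost surely no selected
events and all the quantities vanish. Otherwise, choose a cluster
$\widehat C$ and one of its events $\hat x$ with law
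\[
 \bE g(\widehat C,\hat x)=\frac1r\int\sum_{x\in C}g(C,x)\,Q(\dd C).
\]
Let $V$ be independent and uniform on $(0,1)$, and let $X_t$ be the number of
points of $\widehat C$ in $(\hat x-Vt,\hat x+(1-V)t]$. These intervals
contain $\hat x$ and increase to $\bR$. Thus
\begin{equation}\label{eq:monotone}
 1\leq X_t\uparrow|\widehat C|,\qquad
 r\,\bE|\widehat C|^{j-1}=\sum_f\mu_f\bE[(S_A^{(f)})^j].
\end{equation}

Write $Z=N_A(0,t]$, and take $X_t$ independent of $Z$. The function $Y$ in
\eqref{eq:count} has integral $rt$, so Lemma~\ref{lem:mecke} gives
\[
\begin{split}
 \bE Z^j=\int\sum_{x\in C}\int_{\bR}&\bfone_{\{0<u+x\leq t\}}\\
 &\times\bE[\{Z+Y(u,C)\}^{j-1}]\dd u\,Q(\dd C).
\end{split}
\]
In the term indexed by $x$, substitute $u+x=vt$. Then $v$ ranges over
$(0,1]$, $\dd u=t\dd v$, and $Y(u,C)$ is the number of points of $C$ in
$(x-vt,x+(1-v)t]$. Therefore
\begin{equation}\label{eq:size-bias}
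\begin{split}
 \bE Z^j&=rt\,\bE[(Z+X_t)^{j-1}]\\
 &=\sum_{i=1}^j\binom{j-1}{i-1}\,rt\,\bE X_t^{\,i-1}\;\bE Z^{j-i}.
\end{split}
\end{equation}
By \eqref{eq:monotone} and induction on $j$, these moments are finite for
$j\leq n+1$. Comparison with \eqref{eq:recursion} shows that
$\cump_j\{Z\}=rt\,\bE X_t^{\,j-1}$ for these orders, which is
\eqref{eq:key}. Now $X_t\geq1$ gives \eqref{eq:order}, and monotone
convergence in \eqref{eq:monotone} gives \eqref{eq:rate}.
\end{proof}

\subsection{Moments of the cluster size}

Remark~2 of Ref.~\cite{HernandezRuiz2026} shows that the moment assumption
always holds when $\rho(K)<1$. This is also a consequence of known
exponential bounds \cite{Hansen2015,Leblanc2025a,Leblanc2025b}. We use the
recursion over generations found in those works and exhibit a linear bound
that it preserves.

\begin{proposition}[Exponential moment]\label{prop:moments}
Suppose that $\rho(K)<1$. Put $w=\sum_{\ell\geq0}(K^\top)^\ell\bfone$ and
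$\varepsilon=(2\max_fw_f)^{-2}$. Then
$\bE\exp(\varepsilon S_A^{(f)})\leq1+2\varepsilon w_f$ for every $f$. In
particular, Theorem~\ref{thm:main} applies for every $n\geq1$.
\end{proposition}

\begin{proof}
We have $w_f\geq1$ and $\sum_eK_{ef}w_e=w_f-1$. Let $T_\ell^{(f)}$ count all
events in the first $\ell$ generations of a cluster of type $f$, with
$T_0^{(f)}=0$, and put $\phi_\ell(f)=\bE\exp(\varepsilon T_\ell^{(f)})$.
Suppose that $\phi_\ell(e)\leq1+2\varepsilon w_e$ for all $e$, as is true for
$\ell=0$. The numbers of children are independent and Poisson, so
\[
\begin{split}
 \phi_{\ell+1}(f)
 &=\exp\Big[\varepsilon+\sum_eK_{ef}\{\phi_\ell(e)-1\}\Big]\\
 &\leq\exp\{\varepsilon(2w_f-1)\}\leq1+2\varepsilon w_f.
\end{split}
\]
The last step uses $\exp y\leq1+y+y^2$ for
$y=\varepsilon(2w_f-1)\in[0,1]$, together with $y^2\leq\varepsilon$. The
bound therefore holds for all $\ell$. Since
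$S_A^{(f)}\leq\lim_\ell T_\ell^{(f)}$, monotone convergence completes the
proof.
\end{proof}

\subsection{Comparison with earlier arguments}

The original proof starts from the exponential formula for the characteristic
function and then takes four steps. It bounds $\int Y^j\dd u$ by expanding
over ordered $j$-tuples. It uses that bound to differentiate $j$ times under
the integral. It computes the overlap of the windows attached to each tuple.
Finally, it passes to the limit by dominated convergence. Here these steps are
replaced by Eq.~\eqref{eq:size-bias}, which singles out one event whatever
the order $j$. All integrands are nonnegative, so the exchanges of sums and
integrals need no estimate. The same equation proves that the moments are
finite and identifies the cumulants, in a form that is already monotone in
$t$. The two finite-window assertions of Theorem~\ref{thm:main} can also be
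extracted from Eqs.~(8) and (9) of Ref.~\cite{HernandezRuiz2026}, although
they are not stated there.

Other approaches to these rates develop more structure. Jovanovi\'c, Hertz and
Rotter \cite{Jovanovic2015} express the cumulant densities of a Hawkes process
as sums over trees. Tang \emph{et al.}\ \cite{Tang2026} combine this expansion
with exponential moments to show that the reduced cumulant measures are
finite. Bordenave and Torrisi \cite{Bordenave2007} study large deviations of
Poisson cluster counts under a light-tail assumption on the cluster size. The
proof of Theorem~\ref{thm:main} uses neither cumulant measures nor
exponential moments, and it does not examine the genealogy of a cluster.

For the moment assumption, Ref.~\cite{HernandezRuiz2026} applies the analytic
implicit function theorem and then identifies the resulting branch with a
generating function. Reference~\cite{Hansen2015} uses a contraction in an
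adapted norm, and Ref.~\cite{Leblanc2025a} estimates the increments between
generations. Proposition~\ref{prop:moments} needs one scalar inequality.

\section{Finite windows and the hard-particle benchmark}\label{sec:benchmark}

So far we have used only that $X_t$ is at least one. It is also an integer,
and this sharpens the comparison of the second and third cumulants.

\begin{corollary}[Third cumulant in a finite window]\label{cor:third}
Let $Z=N_A(0,t]$ be a subset count of a stationary subcritical positive
Hawkes process with finitely many types. For every $t>0$,
\begin{equation}\label{eq:third}
 \cump_3\{Z\}\geq3\cump_2\{Z\}-2\cump_1\{Z\}.
\end{equation}
The long-time rates satisfy the same inequality.
\end{corollary}

\begin{proof}
The case $r=0$ is trivial. Otherwise, Proposition~\ref{prop:moments} and
Eq.~\eqref{eq:key} show that the difference between the two sides is
$rt\,\bE[(X_t-1)(X_t-2)]\geq0$. For the rates, divide by $t$ and use
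\eqref{eq:rate}.
\end{proof}

Inequality \eqref{eq:third} is the nonnegativity of the third factorial
cumulant, a standard property of Poisson cluster processes
\cite{DaleyVereJones2003}. Jung and Lee \cite{JungLee2026} use a
finite-window third-order comparison of this kind to separate a Hawkes
process from a Cox process. We apply it to the collision statistics reported
in Ref.~\cite{HernandezRuiz2026}.

In dimension three, the first Sonine rates have $c_2/c_1=1.134375$.
Corollary~\ref{cor:third} would require $c_3/c_1\geq1.403125$, whereas the
Sonine value is about $1.1033$. Table~\ref{tab:windows} makes the same
comparison for the simulated records. In each row, the whole interval for the
third ratio lies below the required value. This includes the shorter planar
window, where the third cumulant exceeds the second, and the
three-dimensional record, where their order was unresolved. The intervals are
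descriptive summaries of finite simulations. The comparison is numerical
evidence and does not prove a statement about exact hard-sphere dynamics.

\begin{table}[t]
\caption{Pointwise 95\% intervals for tagged collision cumulant ratios, taken
from Sec.~VII of Ref.~\cite{HernandezRuiz2026}. The dimension is $d$, and
$\theta$ is the window width in mean collision times. The last column is the
lower bound on the third ratio given by Eq.~\eqref{eq:third}, evaluated at
the left endpoint of the interval for the second ratio.}
\label{tab:windows}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{ccccc}
\toprule
$d$ & $\theta$ & $\widehat c_2/\widehat c_1$ & $\widehat c_3/\widehat c_1$
& Bound\\
\midrule
2 & 10 & [1.1131, 1.1137] & [1.1311, 1.1343] & 1.3393\\
2 & 50 & [1.1220, 1.1234] & [1.1008, 1.1149] & 1.3660\\
3 & 50 & [1.1053, 1.1274] & [0.9527, 1.2648] & 1.3159\\
\bottomrule
\end{tabular}
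\end{table}

\section{Conclusion}\label{sec:conclusion}

For a stationary subcritical positive Hawkes process with finitely many
types, the cumulants of a nonzero subset count, divided by its mean, are the
moments of one random variable. This variable counts the selected members of
a typical event's family inside the window. Its lower bound of one gives the
cumulant obstruction, and its growth to the family size gives the long-time
rates. The branching mechanism enters only when the moments of the family
size are shown to be finite. The same proof therefore applies to any
stationary Poisson cluster process on the line whose cluster size has the
required moment.

\begin{thebibliography}{99}

\bibitem{HernandezRuiz2026}
L.~I. Hern\'andez Ru\'iz, An exchangeable pair-Hawkes reference model and a
cumulant obstruction for hard-sphere collision statistics,
arXiv:2608.24595 (2026).

\bibitem{Visco2008}
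P.~Visco, F.~van Wijland, and E.~Trizac, Collisional statistics of the
hard-sphere gas, Phys. Rev. E \textbf{77}, 041117 (2008).

\bibitem{Hawkes1971}
A.~G. Hawkes, Spectra of some self-exciting and mutually exciting point
processes, Biometrika \textbf{58}, 83 (1971).

\bibitem{HawkesOakes1974}
A.~G. Hawkes and D.~Oakes, A cluster process representation of a
self-exciting process, J. Appl. Probab. \textbf{11}, 493 (1974).

\bibitem{Mecke1967}
J.~Mecke, Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen
Gruppen, Z. Wahrsch. Verw. Gebiete \textbf{9}, 36 (1967).

\bibitem{LastPenrose2017}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process} (Cambridge
University Press, 2017), Theorem~4.1.

\bibitem{Steutel1973}
F.~W. Steutel, Some recent results in infinite divisibility, Stochastic
Process. Appl. \textbf{1}, 125 (1973).

\bibitem{Arratia2019}
R.~Arratia, L.~Goldstein, and F.~Kochman, Size bias for one and all, Probab.
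Surv. \textbf{16}, 1 (2019), arXiv:1308.2729.

\bibitem{Oakes1975}
D.~Oakes, Synchronous and asynchronous distributions for Poisson cluster
processes, J. R. Stat. Soc. B \textbf{37}, 238 (1975).

\bibitem{DaleyVereJones2008}
D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point
Processes}, Vol.~II, 2nd ed. (Springer, 2008), Chap.~13.

\bibitem{Leblanc2025a}
T.~Leblanc, Exponential moments for Hawkes processes under minimal
assumptions, arXiv:2505.15253.

\bibitem{Smith1995}
P.~J. Smith, A recursive formulation of the old problem of obtaining moments
from cumulants and vice versa, Am. Stat. \textbf{49}, 217 (1995).

\bibitem{Hansen2015}
N.~R. Hansen, P.~Reynaud-Bouret, and V.~Rivoirard, Lasso and probabilistic
inequalities for multivariate point processes, Bernoulli \textbf{21}, 83
(2015).

\bibitem{Leblanc2025b}
T.~Leblanc, Exponential tail estimates for multitype Poisson branching
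processes and application to Hawkes processes, arXiv:2507.08462 (2025).

\bibitem{Jovanovic2015}
S.~Jovanovi\'c, J.~Hertz, and S.~Rotter, Cumulants of Hawkes point processes,
Phys. Rev. E \textbf{91}, 042802 (2015).

\bibitem{Tang2026}
Y.~Tang, C.~Kresin, B.~Baeumer, and T.~Wang, Spectral analysis of
multivariate stationary Hawkes processes, arXiv:2604.10376 (2026).

\bibitem{Bordenave2007}
C.~Bordenave and G.~L. Torrisi, Large deviations of Poisson cluster
processes, Stoch. Models \textbf{23}, 593 (2007).

\bibitem{DaleyVereJones2003}
D.~J. Daley and D.~Vere-Jones, \emph{An Introduction to the Theory of Point
Processes}, Vol.~I, 2nd ed. (Springer, 2003), Sec.~6.3.

\bibitem{JungLee2026}
J.~Jung and K.~Lee, Common signals, spurious cross-excitation, and
identification in multivariate Hawkes processes, arXiv:2610.19428 (2026).

\end{thebibliography}
\end{document}
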